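# Time warping in functional principal components of sparsely observed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for estimated eigenfunctions with diverging index rest on a first-order perturbation series and on conditions that limit the growth of the index. We ask what the pooled estimator estimates when those conditions fail but the series still tends to zero. For a fixed number of observations per curve, we find a second-order bias and prove matching upper and lower bounds for it. With $n$ curves, bandwidth $h$, eigenvalues of order $j^{-a}$ and a nondegenerate variance profile, the $j$th eigenfunction is then estimated consistently if and only if $j^{2a+1}/(nh)\to0$. For a Gaussian family containing Brownian motion, we identify the limit beyond this threshold: it is the true eigenfunction composed with a deterministic warping of time. Independent studies therefore reproduce one another, although their common estimate can be asymptotically orthogonal to every true eigenfunction. Taking eigenfunctions of the product of two half-sample estimators removes the bias.

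**Keywords:** Kernel smoothing; Dyson equation; inconsistency; phase transition; sample splitting.

## 1 Introduction

Functional data arise whenever each subject in a study contributes a curve. Principal component analysis is the usual way to reduce such curves to finitely many scores; see Ramsay and Silverman (2005) and Hsing and Eubank (2015). In longitudinal studies, each of the $n$ curves is seen only at a few random times and with measurement error. The standard procedure pools the within-subject products, smooths them with a bandwidth $h$, and takes the eigenfunctions $\hat\phi_j$ of the smoothed surface (Yao et al., 2005). For fixed $j$ its behaviour is well understood (Hall et al., 2006; Li and Hsing, 2010).

Regression and other inverse problems require $j$ to grow with $n$. For fully observed curves the squared error is of order $j^2/n$ (Hall and Horowitz, 2007). For discretely observed curves, Zhou, Wei and Yao (2022) obtained a rate for the pooled kernel estimator by summing the first-order perturbation series. Yan and Yao (2026) sharpened the smoothing bias with a pooled sieve estimator and proved matching minimax lower bounds. Both works restrict the growth of $j$. In Zhou et al. (2022) the restriction is much stronger than asking that the rate tend to zero, and it could be an artifact of the proof. This raises our question: *what does $\hat\phi_j$ estimate when the first-order series is small but the growth condition fails?*

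The closest precedents concern signal-plus-noise matrices with independent, heteroscedastic noise entries. Fan et al. (2022) expand spiked eigenvectors in moments of the noise. Liu et al. (2026) isolate a second-order "geometric bias" in eigenspace perturbation bounds and discuss its removal. Chen et al. (2021) and Cheng et al. (2021) show that asymmetric noise avoids such bias, and Bao et al. (2026) create asymmetry by random splitting. Neither the existence of a heteroscedastic bias nor the use of asymmetry is therefore new here. In our problem, however, the signal has infinite rank, the noise entries are dependent, and the bias can move an eigenvalue across an unbounded number of eigengaps. The limit is then no longer a small correction to the truth.

We make three contributions. First, we remove the growth condition from the first-order theory at the cost of one additional term, and prove that this term is really present. This gives the exact threshold for consistency. At the bandwidth recommended by first-order theory, the estimator is inconsistent over a polynomial range of indices where the first-order rate tends to zero. Second, for a family of Gaussian processes, we identify the function being estimated throughout that range. It is a principal component for a tilted measure on the time axis, and is close to a time-warped copy of $\phi_j$. Third, we show that a split-sample estimator, with no further tuning parameter, attains the first-order rate throughout the range. To our knowledge, neither the threshold nor the warped limit has been found before.

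Section 2 describes the estimator. Section 3 gives the $L^2$ bounds, Section 4 the limiting shape, and Section 5 the corrected estimator. The theorems are proved in Sections 6 and 7, and the lemmas and corollaries in the Appendix.

We write $x\lesssim y$ if $x\le\mathrm{Const.}\,y$ with a constant free of $n$, $j$ and $h$, and $x\asymp y$ if also $y\lesssim x$. The symbol $\|\cdot\|$ denotes the $L^2[0,1]$ norm or the operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Remainders $O(\cdot)$ in operator identities are in operator norm. Bounded functions act by multiplication, $(u\otimes v)f=\langle v,f\rangle u$, and $[U,V]=UV-VU$. When two eigenfunctions are compared, their signs are chosen to make their inner product nonnegative.

## 2 Eigenfunction estimation for sparsely observed data

Let $X_1,\dots,X_n$ be independent copies of a centred process $X$ on $[0,1]$. Its covariance operator $C$ has eigenvalues $\lambda_1>\lambda_2>\dots>0$ and a complete orthonormal system of eigenfunctions $\phi_k$. We observe the times $T_{il}$ and the values

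$$Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad l=1,\dots,N,$$

where $N\ge2$ is fixed. The times are uniform on $[0,1]$, and the errors are identically distributed with mean zero and variance $\sigma^2\ge0$. All curves, times and errors are independent.

Let $S(s,t)$ be a symmetric smoothing kernel with bandwidth $h$. Put $S_t=S(\cdot,t)$ and $Sf(t)=\langle S_t,f\rangle$. The pooled estimator is

$$\hat C=\frac1n\sum_{i=1}^nA_i,\qquad A_i=\frac1{N(N-1)}\sum_{l\ne l'}Y_{il}Y_{il'}\,S_{T_{il}}\otimes S_{T_{il'}}.\tag{1}$$

Its mean is $SCS$. Let $\hat\lambda_j$ be its $j$th largest eigenvalue and $\hat\phi_j$ a corresponding unit eigenfunction. First-order theory approximates $\mathbb E\|\hat\phi_j-\phi_j\|^2$ by

$$\sum_{k\ne j}\frac{\mathbb E\langle(\hat C-C)\phi_j,\phi_k\rangle^2}{(\lambda_j-\lambda_k)^2}.\tag{2}$$

The effect that (2) misses is described by the variance profile

$$\Gamma(s,t)=\mathbb E\big[\{X^2(s)+\sigma^2\}\{X^2(t)+\sigma^2\}\big],\qquad\Lambda(s)=\int_0^1\Gamma(s,t)\,dt,\qquad\bar\Lambda=\int_0^1\Lambda .$$

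Informally, $\hat C-SCS$ has mean zero, but its square has mean close to multiplication by a constant times $\Lambda/(nh)$. Near $\lambda_j$ this is a deterministic perturbation of relative size $1/(nh\lambda_j^2)$, whereas the relative eigengap is only $1/j$.

## 3 $L^2$ convergence and its breakdown

We make the following assumptions.

**A.1** For every $p\ge1$, $\sup_t\mathbb E|X(t)|^p<\infty$ and $\mathbb E|\varepsilon|^p<\infty$.

**A.2** For some $a>1$ and all $k$, $\lambda_k\lesssim k^{-a}$ and $\lambda_k-\lambda_{k+1}\gtrsim k^{-a-1}$.

**A.3** $\|S\|\le1$ and $\sup_th\|S_t\|^2\lesssim1$. There are constants $v_0,\alpha,c>0$ such that $\int|h\|S_t\|^2-v_0|\,dt\to0$ as $h\to0$, and $\|(I-S)\phi_k\|\lesssim h^\alpha k^c$ for all $k$.

Let $K$ be a symmetric Lipschitz density on $[-1,1]$ and $K_h(u)=K(u/h)/h$. For $K_h(s-t)$ wrapped around the circle, the smoothness and periodicity conditions of Zhou et al. (2022) give (A.3) with $\alpha=2$ and $v_0=\int K^2$. Under the same conditions, (A.3) holds for projection onto the trigonometric polynomials of dimension $1/h$. In that case (1) is the estimator of Yan and Yao (2026) with a Fourier sieve.

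Let $j$ and $h$ depend on $n$, and define

$$\nu=\frac1{n\lambda_j^2},\qquad\rho=\frac{v_0}{N(N-1)\,nh\lambda_j^2}\asymp\frac{j^{2a}}{nh},\qquad r=j^2\nu+\rho+h^{2\alpha}j^{2c+2}.$$

For $\alpha=2$ and fixed $N$, $r$ is the rate in Theorem 2 of Zhou et al. (2022). We ask little more than that it tend to zero.

**G.1** $nh^2\ge1$, and $r\lesssim n^{-\epsilon}$ for some $\epsilon>0$.

For the lower bound, the variance profile must couple neighbouring eigenfunctions.

**D.1** $\lambda_k-\lambda_{k+1}\lesssim k^{-a-1}$, and $\liminf_{k\to\infty}|\langle\Lambda\phi_k,\phi_{k+k_0}\rangle|>0$ for some integer $k_0\ge1$.

This holds in the most familiar example. For Gaussian $X$,

$$\Lambda=\sigma^2\bar V+\sum_kf_k\phi_k^2,\qquad f_k=\bar V\lambda_k+2\lambda_k^2,\qquad\bar V=\sigma^2+\sum_k\lambda_k.\tag{3}$$

Take $\lambda_k=k^{-a}$ and the Fourier basis $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$. The Riemann–Lebesgue lemma gives $\langle\Lambda\phi_k,\phi_{k+4}\rangle\to\int\Lambda(t)\cos(4\pi t)\,dt=(f_2-f_3)/2>0$.

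**Theorem 1.** *Assume (A.1) to (A.3) and (G.1).*

*(a) $\|\hat\phi_j-\phi_j\|^2=O_p(r+j^2\rho^2)$.*

*(b) If (D.1) holds and $r\log n=o(j^2\rho^2)$, there is a constant $c_1>0$ such that*

$$\mathbb P\{\|\hat\phi_j-\phi_j\|\ge c_1\min(1,j\rho)\}\to1 .$$

*In particular, under (D.1), $\|\hat\phi_j-\phi_j\|\to0$ in probability if and only if $j^{2a+1}/(nh)\to0$.*

The growth condition of Zhou et al. (2022) implies $j^2\rho=o(h)$, so Theorem 1 does not contradict their result. Part (a) extends their rate, in probability, to $j^2\rho=O(1)$. Part (b) shows that some growth condition is necessary, for kernels and Fourier sieves alike.

The failure lies in the series (2) itself. In the Fourier example $S$ commutes with $C$. Splitting (2) at $k=2j$ and using Lemma 4 below then shows that (2) is $O(j^2\nu+\rho)$, which tends to zero even when $\hat\phi_j$ is inconsistent.

The next corollary uses the bandwidth that minimizes $r$, as recommended in Corollary 1 of Zhou et al. (2022).

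**Corollary 1.** *Assume (A.1) to (A.3) with $\alpha=c=2$, and (D.1). Let $j\asymp n^\beta$ with $0<\beta<1/(2a+2)$, and $h\asymp(j^{2a-6}/n)^{1/5}$. Then $r\to0$, and there are three regimes.*

*(a) If $\beta\le1/(2a+4)$, then $\|\hat\phi_j-\phi_j\|^2=O_p(r)$.*

*(b) If $1/(2a+4)<\beta<4/(8a+11)$, then $\|\hat\phi_j-\phi_j\|^2$ has exact order $j^{(16a+22)/5}n^{-8/5}$ in probability. This exceeds $r$ by a power of $n$.*

*(c) If $\beta\ge4/(8a+11)$, then $\|\hat\phi_j-\phi_j\|$ is bounded away from zero with probability tending to one.*

## 4 Limiting shape of the eigenfunctions

To identify the limit in the inconsistent regime, we consider the following family.

**W.1** $X$ is Gaussian, with $\lambda_k=\omega_k^{-a}$ and $\phi_k(t)=\sqrt2\sin(\omega_kt)$, where $\omega_k=(k-\frac12)\pi$ and $a\ge2$. The smoother is $S(s,t)=K_h(s-t)-K_h(s+t)+K_h(2-s-t)$.

The case $a=2$ is Brownian motion. The smoother convolves $K_h$ with the extension of a function that is odd about $0$ and even about $1$. Hence $S\phi_k=\phi_k\int K(u)\cos(h\omega_ku)\,du$, and (A.1) to (A.3) hold with $\alpha=c=2$. The mean of $\hat C$ has exactly the true eigenfunctions, so neither smoothing nor the boundary causes the effect below.

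**Theorem 2.** *Assume (W.1) and (G.1). There is a non-random function $m$, depending on $n$, $j$ and $h$, with $\|m-1-\rho\Lambda\|_\infty=o(\rho)$ and $\mathrm{Lip}(m)\lesssim\rho$, for which the following holds. Let $\psi_j$ be the $j$th normalized eigenfunction of*

$$\int_0^1C(s,t)\psi(t)\,m(t)\,dt=\mu\psi(s),$$

*and let $\gamma(t)=\int_0^tm^{1/a}\big/\int_0^1m^{1/a}$. Then*

$$\|\hat\phi_j-\psi_j\|^2+\|\hat\phi_j-\phi_j\circ\gamma\|^2=O_p(r),\qquad\frac{\hat\lambda_j}{\lambda_j}=1+\rho\bar\Lambda+o_p(\rho+j^{-1}).$$

There is no restriction on $j\rho$. The first-order rate thus remains valid, but around a different target: the estimator performs principal component analysis for the measure $m(t)\,dt$. The warping $\gamma$ tends to the identity. It still matters, because a displacement of order $\rho$ changes the phase of $\phi_j$ by an amount of order $j\rho$. The function $m$ is constructed from moments of the noise beyond the second, since $j\rho^2$ may also be large.

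**Corollary 2.** *Assume (W.1) and (G.1), and put $\Theta(t)=\int_0^t(\Lambda-\bar\Lambda)$. The following limits hold in probability.*

*(a) If $j\rho\to\tau\in(0,\infty)$, then*

$$\Big\|\hat\phi_j-\sqrt2\sin\Big\{\omega_jt+\frac{\pi\tau}a\Theta(t)\Big\}\Big\|\to0,\qquad|\langle\hat\phi_j,\phi_j\rangle|\to\Big|\int_0^1\cos\Big\{\frac{\pi\tau}a\Theta(t)\Big\}dt\Big|<1 .$$

*(b) If $j\rho\to\infty$, then $\sup_k|\langle\hat\phi_j,\phi_k\rangle|\to0$.*

*(c) In all cases $\hat\lambda_j/\lambda_j\to1$. If $\hat\phi_j'$ is computed from an independent sample with the same $n$, $N$ and $h$, then $|\langle\hat\phi_j,\hat\phi_j'\rangle|\to1$.*

Part (b) excludes a mere exchange of labels. Part (c) shows that replication with the same design cannot detect the error. For Brownian motion,

$$\Lambda(t)=(t+\sigma^2)(\tfrac12+\sigma^2)+2t^2-\tfrac43t^3 .$$

At the bandwidth of Corollary 1, both (b) and (c) then hold for $j\asymp n^\beta$ with $4/27<\beta<1/6$.

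## 5 Bias removal by sample splitting

Let $n$ be even, and let $\hat C_1$ and $\hat C_2$ be the estimators (1) computed from the two halves of the sample. Order the eigenvalues of $\hat C_1\hat C_2$ by decreasing modulus, with algebraic multiplicity. Write the $j$th as $\tilde\lambda_j^2$, and let $\tilde\phi_j$ be a corresponding unit eigenfunction.

**Theorem 3.** *Assume (A.1) to (A.3) and (G.1). With probability tending to one, $\tilde\lambda_j^2$ is real, positive and simple. Taking $\tilde\lambda_j>0$,*

$$\|\tilde\phi_j-\phi_j\|^2=O_p(r),\qquad\tilde\lambda_j/\lambda_j=1+o_p(j^{-1}).$$

Thus $\tilde\phi_j$ attains the first-order rate in all three regimes of Corollary 1. The construction applies the asymmetry principle of Chen et al. (2021) to independent groups of subjects.

## 6 Proofs of theorems in Sections 3 and 5

The proofs combine three established ideas: isotropic resolvent estimates (Knowles and Yin, 2013), the Dyson equation (Ajanki et al., 2019), and perturbation bounds weighted by eigengaps (Wahl, 2019; Jirak and Wahl, 2023). We prove the versions needed here. Assumptions (A.1) to (A.3) and (G.1) are in force. Write $\lambda=\lambda_j$ and $F=I-S^2$, and note that $\nu\asymp\rho h$ and $\|Ff\|\le2\|(I-S)f\|$.

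We treat both estimators together. In *Case I*, $\mathcal A=\hat C$, $H=C$ and $J_i=1$. In *Case II*, the space is $L^2\oplus L^2$, $S$ acts on each coordinate, and

$$\mathcal A=\begin{pmatrix}0&\hat C_1\\\hat C_2&0\end{pmatrix},\qquad H=\begin{pmatrix}0&C\\C&0\end{pmatrix},\qquad J_i=\begin{pmatrix}0&2\\0&0\end{pmatrix}\quad(i\le n/2),$$

with the transposed $J_i$ for $i>n/2$. In both cases

$$\mathcal A=SHS+\lambda B,\qquad B=\sum_ib_i,\qquad b_i=(n\lambda)^{-1}(A_i-SCS)J_i .$$

Put $M_k=\mathbb EB^k$ and, for a non-random operator $Z$, $\mathcal V[Z]=\sum_i\mathbb E(b_iZb_i)$.

**Lemma 4.** *For each fixed $k\ge1$, uniformly over non-random unit vectors $u$ and $v$:*

*(i) $\mathbb E\|B\|^k\lesssim n^{-k\epsilon/3}$, $\mathbb E\|Bu\|^2\lesssim\rho$ and $\|\mathcal V[Z]\|\lesssim\rho\|Z\|$;*

*(ii) $\mathrm{Var}\langle u,B^kv\rangle\lesssim\nu$;*

*(iii) $M_k=\sum_{p+p'=k-2}\mathcal V[M_p]M_{p'}+O(\nu^{1/2})$, where $p,p'\ge0$.*

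**Lemma 5.** *In Case I, $\mathcal V[Z]=S(q[Z]+\Omega[Z])S+O(\nu^{1/2}\|Z\|)$, where*

$$q[Z](s)=\frac\nu{N(N-1)}\int_0^1\Gamma(s,t)\langle S_t,ZS_t\rangle\,dt,\qquad\|\Omega[Z]f\|\lesssim\rho\|Z\|\,\|C^{1/2}f\| .$$

*Moreover, $\|q[Z]\|_\infty\lesssim\rho\|Z\|$ and $\|q[I]-\rho\Lambda\|_\infty=o(\rho)$.*

We work on the event $\|B\|\le1/4$, whose probability tends to one. For complex $|z|\ge\lambda/2$, let $R(z)=(I-\lambda B/z)^{-1}$. Fix an integer $L\ge1+3/\epsilon$.

In Case I, put $\bar R(z)=\sum_{k=0}^L(\lambda/z)^kM_k$. Here $M_1=0$ and $M_2=\mathcal V[I]$, and induction in Lemma 4(iii) gives

$$\bar R(z)=I+(\lambda/z)^2\mathcal V[I]+O(\rho^2+\nu^{1/2}).\tag{4}$$

In Case II, $J_i^2=0$, so $\mathcal V[I]=0$. The same induction gives $\|M_k\|\lesssim\nu^{1/2}$ for every fixed $k\ge1$, and we put $\bar R(z)=I$.

In both cases, $\Xi(z)=S\{R(z)-\bar R(z)\}S$ satisfies

$$\sup_{|z|\ge\lambda/2}\|U\Xi(z)V\|=O_p(\nu^{1/2}\|U\|_{HS}\|V\|_{HS})\tag{5}$$

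for non-random $U$ and $V$. Indeed, the Neumann series beyond order $L$ is $O_p(n^{-1})=O_p(\nu^{1/2})$. For $k\le L$, singular value decompositions and Lemma 4(ii) give $\mathbb E\|US(B^k-M_k)SV\|_{HS}^2\lesssim\nu\|U\|_{HS}^2\|V\|_{HS}^2$.

If $\mathcal Af=zf$ with $|z|\ge\lambda/2$, then $x=z^{-1}HSf$ satisfies

$$f=R(z)Sx,\qquad zx=HSR(z)Sx.\tag{6}$$

In Case I, for real $z\ge\lambda/2$, we have $R^{1/2}(\hat C-z)R^{1/2}=R^{1/2}SCSR^{1/2}-z$. Counting positive directions gives the Birman–Schwinger principle:

$$\hat\lambda_j>z\iff\text{the $j$th eigenvalue of }C^{1/2}SR(z)SC^{1/2}\text{ exceeds }z.\tag{7}$$

The next lemma is deterministic.

**Lemma 6.** *Let $H_*$ be compact and self-adjoint, with orthonormal eigenbasis $\psi_k$ and nonzero eigenvalues $\mu_k$. Let $(\mu,\psi)$ be one eigenpair, and let $0<g\le\mu$. Define*

$$d_k=\max\{\big||\mu_k|-\mu\big|,\,g\},\qquad w_k=|\mu_k|/d_k,\qquad W\psi_k=w_k\psi_k .$$

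*Let $E$ be bounded, with $\delta=\|W^{1/2}EW^{1/2}\|\le1/4$. In (a) and (b), suppose $zx=H_*(I+E)x$, and let $P$ project onto a set of the $\psi_k$ that includes all those with $|z-\mu_k|<d_k/2$.*

*(a) $\|W^{-1/2}(x-Px)\|\le4\|W^{1/2}EPx\|$. In particular, $Px=0$ forces $x=0$.*

*(b) If $Px=\psi$, then $|z-\mu|\le2\delta g$ and $\|x-\psi\|\le2\|WE\psi\|+8\delta\|W\|^{1/2}\|W^{1/2}E\psi\|$.*

*(c) Suppose $H_*$ is positive, $\mu$ is its $j$th eigenvalue and $E$ is self-adjoint. Then the $j$th eigenvalue of $H_*^{1/2}(I+E)H_*^{1/2}$ is within $g/4$ of $\mu$.*

In our applications the positive $\mu_k$ satisfy (A.2), $\mu$ is the $j$th of them, and any negative eigenvalues are their mirror images. Unless stated otherwise, we take $g=c_0\mu/j$, where $c_0\le1/2$ is so small that no other eigenvalue is closer than $g$ to $\mu$. Since $|\mu_k-\mu|\gtrsim|k^{-a}-j^{-a}|$, we have $w_k\lesssim j/(1+|k-j|)$ for $k\le2j$ and $w_k\lesssim(j/k)^a$ for $k>2j$. Hence

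$$\|W\|_{HS}\lesssim j,\qquad\|W^{1/2}\|_{HS}^2\lesssim j\log n.\tag{8}$$

When $H_*=H$, splitting at $k=uj$ with $u\ge2$ gives $\|(I-S)W\|\lesssim h^\alpha(uj)^c\|W\|_{HS}+u^{-a}$. The choice $u=r^{-1/(2a+2c)}$ yields

$$\|(I-S)W\|\lesssim r^{a/(2a+2c)}.\tag{9}$$

**Lemma 7.** *Let $m$ be non-random with $\|m-1\|_\infty\lesssim\rho$, and let $m=1$ in Case II. Regard $H_*=Hm$ as self-adjoint for the measure $m(t)\,dt$, and suppose its positive eigenvalues satisfy (A.2) uniformly in $n$. Put $E_0(z)=m^{-1}S\bar R(z)S-I$. Suppose that, for real $z$ with $|z-\mu|\le g/2$,*

$$\|E_0(z)W\|\le e_1\le1/5,\qquad j\|E_0(z)\psi\|\le e_2 .$$

*In Case I, $|\hat\lambda_j-\mu|\le g/2$ with probability tending to one. In both cases, any real eigenvalue $\hat z$ of $\mathcal A$ in this interval and its unit eigenvector $\hat f$ satisfy $|\hat z-\mu|\le\{2e_1+o_p(1)\}g$ and*

$$\|\hat f-\psi\|=O_p\big\{r^{1/2}(1+e_1\sqrt{\log n})+e_2+\|(I-S)\psi\|\big\}.$$

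### 6.1 Proof of Theorem 1

**Step 1: the upper bound.** We may assume that $j\rho$ is below a small constant, since otherwise (a) is trivial. Apply Lemma 7 with $m=1$, so that $E_0=-F+S(\bar R-I)S$. By (4), (8), (9) and (A.3), we may take

$$e_1\lesssim r^{a/(2a+2c)}+j\rho,\qquad e_2\lesssim r^{1/2}+j\rho .$$

Part (a) follows because $r$ decays polynomially in $n$.

**Step 2: localization for the lower bound.** Under the hypothesis of (b), $\rho\le r=o(j^2\rho^2)$, so $j\to\infty$. Also,

$$\nu^{1/2}+h^\alpha j^c\lesssim r^{1/2}/j=o(\rho).\tag{10}$$

Put $\eta=\rho+1/j$. The eigenvalue may have crossed many gaps, so we apply Lemma 6 to $C$ with the larger value $g=(c_2\rho+1/j)\lambda$. This decreases the weights. Thus (8) and (9) persist, and $\|W\|\le2\lambda/g$.

For $E(z)=SR(z)S-I$, equations (4), (5) and (9) give $\delta\lesssim c_2^{-1}+o_p(1)$, uniformly over real $z\ge\lambda/2$. Here we used $\|W^{1/2}FW^{1/2}\|\le\|FW\|$, which holds because the left side is the spectral radius of $FW$. Fix $c_2$ so large that $\delta\le1/4$ with probability tending to one. By (7) and Lemma 6(c), $z=\hat\lambda_j$ then satisfies $|z-\lambda|\le g/2$.

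Let $x=z^{-1}CS\hat\phi_j$, and let $P$ project onto the $\phi_k$ with $|\lambda_k-\lambda|<g$. For these indices $w_k\asymp1/\eta$, so Lemma 6(a) gives

$$\|W^{-1/2}x\|\le2\|W^{-1/2}Px\|\lesssim\eta^{1/2}\|x\| .$$

By (6), $\|Sx-\hat\phi_j\|\le2\|B\|=o_p(1)$. Moreover,

$$0\le\|x\|^2-\|Sx\|^2=\langle x,Fx\rangle\le\|FW\|\,\|W^{-1/2}x\|^2=o(1)\|x\|^2 .$$

Therefore $\|x\|=1+o_p(1)$.

**Step 3: one coordinate of the eigenvalue equation.** Let $k=j+k_0$ and $e=\|\hat\phi_j-\phi_j\|$. By (5), (8) and Step 2,

$$\langle\phi_k,\Xi(z)x\rangle=O_p\{(\nu j\eta\log n)^{1/2}\}=o_p(\rho),$$

because $\nu j\eta\log n/\rho^2\le r\log n\,\{(j\rho)^{-2}+(j\rho)^{-1}\}\to0$.

By (10), $\|F\phi_k\|=o(\rho)$. Also $\lambda/z\to1$ and $\|\Omega[I]\phi_k\|\lesssim\rho\lambda_k^{1/2}=o(\rho)$. Hence (4) and Lemma 5 give

$$\{S\bar R(z)S-I\}\phi_k=\rho S^2\Lambda\phi_k+o(\rho).$$

The $k$th coordinate of (6) now reads

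$$(z/\lambda_k-1)\langle\phi_k,x\rangle=\rho\langle\Lambda\phi_k,S^2x\rangle+o_p(\rho).$$

On the left, $|z/\lambda_k-1|\lesssim\eta$ by (D.1), and $|\langle\phi_k,x\rangle|=z^{-1}\lambda_k|\langle S\phi_k,\hat\phi_j\rangle|\le2e+o(\rho)$. On the right, $\|S^2x-\phi_j\|\le e+o_p(1)$. Consequently,

$$\rho\{|\langle\Lambda\phi_k,\phi_j\rangle|-o_p(1)\}\lesssim\eta e .$$

Since $\rho/\eta\ge\min(1,j\rho)/2$, part (b) follows from (D.1).

Finally, if $j\rho$ does not tend to zero, (b) applies along a subsequence on which $j\rho$ is bounded below. Together with (a), this proves the last assertion. ∎

### 6.2 Proof of Theorem 3

We use Case II and $H_*=H$. Join $H$ to $\mathcal A$ by two norm-continuous paths of compact operators. The first is $\tilde SH\tilde S$ with $\tilde S=(1-\tau)I+\tau S$, and the second is $SHS+\tau\lambda B$. In each, $0\le\tau\le1$.

As in (6), an eigenvalue $|z|\ge\lambda/2$ on these paths gives a nonzero solution of $zx=H(I+E)x$. On the first path $E=\tilde S^2-I$. On the second, for $\tau>0$, $E=-F+\Xi(z/\tau)$. By (5), (8) and (9), $\delta=o_p(1)$ uniformly in $\tau$ and $z$.

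On the circles $|z|=\lambda\pm g/2$ we have $|z-\mu_k|\ge d_k/2$ for every $k$. Lemma 6(a) with $P=0$ shows that, with probability tending to one, no eigenvalue meets either circle along the paths. Hence $\mathcal A$, like $H$, has $2(j-1)$ eigenvalues outside the larger circle and $2j$ outside the smaller one.

Now $\mathcal A^2=\mathrm{diag}(\hat C_1\hat C_2,\hat C_2\hat C_1)$, and the two blocks have the same nonzero eigenvalues with the same multiplicities. Therefore $\tilde\lambda_j^2$ is the only eigenvalue of $\hat C_1\hat C_2$ with modulus between $(\lambda-g/2)^2$ and $(\lambda+g/2)^2$. It is simple, and it is real because the spectrum is closed under conjugation.

If it were negative, $\mathcal A$ would have a purely imaginary eigenvalue $z$ with $|z|\ge\lambda/2$. Then $|z-\mu_k|\ge\max(|z|,|\mu_k|)\ge d_k/2$ for all $k$, again contradicting Lemma 6(a).

Thus $|\tilde\lambda_j-\lambda|\le g/2$, and $(\tilde\phi_j,\hat C_2\tilde\phi_j/\tilde\lambda_j)$ is an eigenvector of $\mathcal A$ for $\tilde\lambda_j$. Apply Lemma 7 with $E_0=-F$, $\psi=(\phi_j,\phi_j)/\sqrt2$, $e_1\lesssim r^{a/(2a+2c)}$ and $e_2\lesssim r^{1/2}$. Normalizing the first coordinate gives the result. ∎

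## 7 Proof of Theorem 2

We need the following description of the tilted eigenproblem, which is uniform in the index.

**Lemma 8.** *Let $C$ be as in (W.1), and suppose $\|m-1\|_\infty+\mathrm{Lip}(m)\le\varrho$, where $\varrho$ is sufficiently small. Define $\gamma$ as in Theorem 2. Uniformly in $k\ge1$, the eigenpairs of $Cm$ satisfy*

$$\mu_k^{-1/a}=\omega_k\Big/\int_0^1m^{1/a}+O(\varrho),\qquad\|\psi_k-\phi_k\circ\gamma\|\lesssim\varrho .$$

### 7.1 Construction of the weight

We use Case I. For $z\in[\lambda/2,2\lambda]$, multiply Lemma 4(iii) by $(\lambda/z)^k$ and sum over $k\le L$. Products with $p+p'\ge L-1$ are $O(n^{-1})$ by Lemma 4(i). We obtain the approximate Dyson equation

$$\bar R(z)=I+(\lambda/z)^2\mathcal V[\bar R(z)]\bar R(z)+O(\nu^{1/2}).$$

Put $q_z=(\lambda/z)^2q[\bar R(z)]$ and $\Omega_z=(\lambda/z)^2\Omega[\bar R(z)]$. By Lemma 5,

$$\bar R(z)=\{I-S(q_z+\Omega_z)S\}^{-1}+O(\nu^{1/2}).\tag{11}$$

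The kernel $C(s,t)$ is Lipschitz: it equals $\min(s,t)$ if $a=2$, and $\sum_k\lambda_k\omega_k<\infty$ if $a>2$. Hence

$$\Gamma(s,t)=\{C(s,s)+\sigma^2\}\{C(t,t)+\sigma^2\}+2C(s,t)^2$$

is Lipschitz, and $\|q_z\|_\infty+\mathrm{Lip}(q_z)\lesssim\rho$.

Let $m_z=(1-q_z)^{-1}$. The $j$th eigenvalue of $C^{1/2}m_zC^{1/2}$ is continuous in $z$ and equals $\lambda\{1+O(\rho)\}$. By the intermediate value theorem, it equals $z$ at some point $z=\mu$. Let $m$, $q$ and $\Omega$ be the values at that point. Equation (4) and Lemma 5 give the properties of $m$ stated in the theorem. By Lemma 8, the eigenvalues of $Cm$ satisfy (A.2) uniformly in $n$, and the $j$th is $\mu$.

### 7.2 Bound for the remainder

Let $G=S\{I-S(q+\Omega)S\}^{-1}S$. Then $G=S^2+S^2(q+\Omega)G$. Since $m=1+qm$,

$$\{I-S^2(q+\Omega)\}(G-m)=-Fm+S^2\Omega m.\tag{12}$$

The kernel $S(s,t)$ vanishes for $|s-t|>h$, and $\int|S(s,t)|\,ds\le1$. Schur's test therefore gives $\|[F,m]\|\le2h\,\mathrm{Lip}(m)\lesssim\nu$. For $|z-\mu|\le g/2$, the definition of $\bar R$ gives $\|\bar R(z)-\bar R(\mu)\|\lesssim(\rho+\nu^{1/2})/j$. Combining these facts with (11) and (12), the operator $E_0$ of Lemma 7 satisfies

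$$\|E_0(z)f\|\lesssim\|(I-S)f\|+\rho\|C^{1/2}mf\|+(\rho/j+\nu^{1/2})\|f\|.\tag{13}$$

Since $u^{2/a}\le1+u$ for $u\ge0$, we have, for $f$ in the range of $C$,

$$\|(I-S)f\|\le h^2\|C^{-2/a}f\|\lesssim h^2j^2(\|f\|+\lambda\|C^{-1}f\|).\tag{14}$$

Now $C^{-1}W\psi_k=m\psi_k/d_k$, so $\lambda\|C^{-1}W\|\lesssim\lambda/g\lesssim j$. Also $\|C^{1/2}mW\|^2\lesssim\max_kw_k^2\mu_k\lesssim1$. For the last bound, use $w_k\lesssim1$ when $k\le j/2$, and $w_k^2\mu_k\lesssim j^{2-a}$ otherwise. Equations (13) and (14) give

$$\|E_0(z)W\|\lesssim h^2j^3+\rho+j\nu^{1/2}\lesssim r^{1/2}.$$

As $w_j\asymp j$, Lemma 7 applies with $e_1,e_2\lesssim r^{1/2}$. By (14), $\|(I-S)\psi_j\|\lesssim h^2j^2$. We conclude that

$$\|\hat\phi_j-\psi_j\|=O_p(r^{1/2}),\qquad\hat\lambda_j/\mu=1+o_p(1/j).$$

Lemma 8 gives $\|\psi_j-\phi_j\circ\gamma\|\lesssim\rho$ and $\mu/\lambda=1+\rho\bar\Lambda+o(\rho)+O(\rho/j)$. This completes the proof. ∎

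## 8 Conclusion

For sparsely observed curves, a small first-order perturbation series does not imply that a high-index eigenfunction is well estimated. The pooled estimator also requires $j^{2a+1}/(nh)\to0$. Beyond that point it can remain stable while estimating a time-warped function. The product of two half-sample estimators does not have this defect.

Our results assume fixed $N$ and finite moments of all orders, and they hold in probability. Theorems 1 and 3 allow general eigenfunctions, whereas the limiting shape is proved only under (W.1). We have not tried to sharpen the smoothing-bias term in $r$. The case of growing $N$, and the effect of the warping on functional regression, remain open.

## Appendix

### S.1 Proofs of lemmas

**Proof of Lemma 4.** Let $\zeta_i=1+\sum_lY_{il}^2$. By (A.1), each conditional moment of $\zeta_i$ given the times is bounded. From (1) and (A.3),

$$\|A_i\|_{HS}\lesssim\frac{\zeta_i}h,\qquad\|A_iu\|\lesssim\frac{\zeta_i}{h^{1/2}}\sum_l|Su(T_{il})|,\qquad|\langle u,A_iv\rangle|\lesssim\zeta_i\sum_{l\ne l'}|Su(T_{il})Sv(T_{il'})| .$$

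We have $\mathbb E|Su(T)|^2\le\|u\|^2$, and $(nh\lambda)^{-1}\le\nu^{1/2}$ by (G.1). Thus, in both cases and for each fixed $p\ge0$,

$$\|b_i\|_{HS}\lesssim\zeta_i\nu^{1/2},\qquad\mathbb E\,\zeta_i^p(\|b_iu\|^2+\|b_i^*u\|^2)\lesssim\frac\rho n,\qquad\mathbb E\langle u,b_iv\rangle^2\lesssim\frac\nu n.\tag{15}$$

*Part (i).* The last two claims follow from (15), independence and the Cauchy–Schwarz inequality. For the first, we use the matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4). For independent centred Hermitian matrices $Z_i$ and an integer $p\ge2$, it states that, in Schatten norms,

$$\Big(\mathbb E\Big\|\sum Z_i\Big\|_{4p}^{4p}\Big)^{\frac1{4p}}\le\sqrt{4p-1}\,\Big\|\Big(\sum\mathbb EZ_i^2\Big)^{1/2}\Big\|_{4p}+(4p-1)\Big(\sum\mathbb E\|Z_i\|_{4p}^{4p}\Big)^{\frac1{4p}} .$$

It is dimension-free, so it extends to Hilbert–Schmidt operators by finite-rank compression. Apply it to $Z_i=(A_i-SCS)/(n\lambda)$ over any set of subjects. The operator $\sum\mathbb EZ_i^2$ has norm $O(\rho)$ and trace $O(n\nu)$. The right side is therefore $O(n^{1/(4p)}\rho^{1/2})$, which is $O(n^{-\epsilon/3})$ for large $p$. Applied to each block, this proves the claim for $B$ and also for $B_i=B-b_i$.

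*Part (ii).* Expand $B^k-B_i^k$ into words in the independent operators $B_i$ and $b_i$, and condition on $B_i$. By (15), a word containing $b_i$ once contributes $O(\nu/n)$ in mean square. A word containing it at least twice contributes, in absolute value, at most a constant times

$$\zeta_i^k\nu^{1/2}(1+\|B_i\|)^k\|b_iB_i^pv\|$$

for some $p\le k$. Its mean square is $O(\nu\rho/n)$. Hence

$$\mathbb E\langle u,(B^k-B_i^k)v\rangle^2\lesssim\nu/n.\tag{16}$$

The Efron–Stein inequality states that $\mathrm{Var}(\xi)\le\sum_i\mathbb E(\xi-\xi_i)^2$ whenever $\xi_i$ does not depend on subject $i$ (Boucheron et al., 2013, Theorem 3.1). This proves (ii). With (16), it also gives

$$\mathbb E\langle u,(B_i^k-M_k)v\rangle^2\lesssim\nu.\tag{17}$$

*Part (iii).* Write $M_k=\sum_i\mathbb E\{b_i(B_i+b_i)^{k-1}\}$ and expand. The word containing $b_i$ once has mean zero. A word containing it at least three times contributes to $\langle u,M_kv\rangle$ at most a constant times

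$$\nu^{1/2}\,\mathbb E\big\{\zeta_i^k(1+\|B_i\|)^k\|b_i^*u\|\,\|b_iB_i^pv\|\big\}\lesssim\nu^{1/2}\rho/n .$$

The remaining words are $b_iB_i^pb_iB_i^{p'}$ with $p+p'=k-2$. Put $Z=B_i^p-M_p$ and $v'=B_i^{p'}v$, both independent of subject $i$. Replacing $B_i^p$ by $M_p$ costs at most $\mathbb E|\langle b_i^*u,Zb_iv'\rangle|$. Split the last $b_i$ into its $SCS$ and $A_i$ parts, working coordinatewise in Case II.

Since $(n\lambda)^{-1}=(\nu/n)^{1/2}$, the $SCS$ part is $O\{(\nu\rho)^{1/2}/n\}$. The $A_i$ part is at most a constant times

$$(\nu/n)^{1/2}\sum_{l\ne l'}\mathbb E\big\{|\langle b_i^*u,ZS_{T_{il}}\rangle|\cdot\zeta_i|Sv'(T_{il'})|\big\}.$$

Conditioning on subject $i$ and using (17), the first factor has second moment $O\{\nu\rho/(nh)\}$. Conditioning on the other subjects, the second factor has bounded second moment. This part is therefore $O(\nu^{1/2}\rho/n)$.

After the replacement, the word has expectation $\mathbb E(b_iM_pb_i)\,\mathbb EB_i^{p'}$. The first factor has norm $O(\rho/n)$, and the second is $M_{p'}+O\{(\nu/n)^{1/2}\}$ by (16). Summing over $i$ proves (iii). ∎

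**Proof of Lemma 5.** We have $\mathcal V[Z]=\nu\,\mathbb E(A_1ZA_1)+O(\nu\|Z\|)$. Dropping the subject index,

$$\langle u,A_1ZA_1v\rangle=\frac1{N^2(N-1)^2}\sum_{l_1\ne l_2,\ l_3\ne l_4}Y_{l_1}Y_{l_2}Y_{l_3}Y_{l_4}\,Su(T_{l_1})\,\langle S_{T_{l_2}},ZS_{T_{l_3}}\rangle\,Sv(T_{l_4}).$$

If $l_2\ne l_3$, the middle inner product has second moment $\int\|SZS_t\|^2dt\lesssim\|Z\|^2/h$. Use the Cauchy–Schwarz inequality when $l_1\ne l_4$, and independence of the times when $l_1=l_4$. These terms contribute $O(\nu h^{-1/2}\|Z\|)=O(\nu^{1/2}\|Z\|)$ to $\mathcal V[Z]$.

The terms with $l_2=l_3$ and $l_1=l_4$ give exactly $Sq[Z]S$. Those with $l_2=l_3$ and $l_1\ne l_4$ give $S\Omega[Z]S$, where

$$\Omega[Z]=\frac{\nu(N-2)}{N(N-1)}\,\mathbb E\Big[X\otimes X\int\{X^2(t)+\sigma^2\}\langle S_t,ZS_t\rangle\,dt\Big].$$

The bound on $\Omega[Z]$ follows from the Cauchy–Schwarz inequality, (A.1) and $\mathbb E\langle X,f\rangle^2=\|C^{1/2}f\|^2$. The bounds on $q$ follow from (A.3) and the boundedness of $\Gamma$. ∎

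**Proof of Lemma 6.** In coordinates, $(z-\mu_k)x_k=\mu_k(Ex)_k$. Hence $x=Px+W^{1/2}Dy$, where $y=W^{1/2}Ex$ and $D$ is diagonal with $\|D\|\le2$. It follows that

$$y=W^{1/2}EPx+W^{1/2}EW^{1/2}Dy,\qquad\text{so}\qquad\|y\|\le2\|W^{1/2}EPx\| .$$

This proves (a). Substituting the identity for $y$ into $x-\psi=DW^{1/2}y$ gives the second bound in (b). For the first, $W\psi=(\mu/g)\psi$, so $\|y\|\le2\delta(g/\mu)^{1/2}$ and

$$|z-\mu|=\mu|\langle\psi,Ex\rangle|\le(\mu g)^{1/2}\|y\|\le2\delta g .$$

For (c), $|\langle f,H_*^{1/2}EH_*^{1/2}f\rangle|\le\frac14\sum_kd_kf_k^2$. We have $\mu_k+d_k/4\le\mu+g/4$ for $k\ge j$, and $\mu_k-d_k/4\ge\mu-g/4$ for $k\le j$. The min–max principle finishes the proof. ∎

**Proof of Lemma 7.** The weighted and unweighted norms agree up to a factor $1+O(\rho)$, and $\mu=\lambda\{1+O(\rho)\}$. Equation (6) becomes $zx=H_*(I+E)x$ with $E=E_0+m^{-1}\Xi$. For real $z$, $E_0$ is self-adjoint in the weighted space. Thus $\|W^{1/2}E_0W^{1/2}\|$ is the spectral radius of $E_0W$, and is at most $e_1$. By (5) and (8),

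$$\delta\le e_1+O_p(r^{1/2}\log n)$$

uniformly on the interval. So $\delta\le1/4$ with probability tending to one.

In Case I, $H_*^{1/2}(I+E)H_*^{1/2}$ has the same nonzero eigenvalues as the operator in (7). Applying Lemma 6(c) and (7) at $z=\mu\pm g/2$ locates $\hat\lambda_j$.

At $z=\hat z$ we may take $P$ to be the projection onto $\psi$. By Lemma 6(a), we can scale $x$ so that $Px=\psi$. Lemma 6(b), (5) and (8) give the eigenvalue bound and

$$\|x-\psi\|\lesssim e_2+(1+\delta\sqrt{\log n})\,O_p(j\nu^{1/2}).$$

By (6), $\hat f$ is proportional to $RSx$, and

$$RSx-\psi=RS(x-\psi)-R(I-S)\psi+(\lambda/\hat z)RB\psi .$$

Since $\|R\|\le2$ and $\|B\psi\|=O_p(\rho^{1/2})$, normalization gives the result. ∎

**Proof of Lemma 8.** Put $p=m^{1/a}$, $\theta=2/a$ and $C_0=C^\theta$. The operator $C_0$ has kernel $\min(s,t)$.

*Step 1: a Sturm–Liouville problem.* The eigenpairs $(\kappa_k^{-2},y_k)$ of $C_0p^2$ solve $-y''=\kappa^2p^2y$ with $y(0)=y'(1)=0$. Introduce the modified Prüfer variables $\kappa py=A\sin\vartheta$ and $y'=A\cos\vartheta$, with $\vartheta(0)=0$. Almost everywhere,

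$$\vartheta'=\kappa p+\frac{p'}p\sin\vartheta\cos\vartheta,\qquad(\log A)'=\frac{p'}p\sin^2\vartheta .$$

Here $|p'/p|\lesssim\varrho$, so $\vartheta$ is increasing. By Sturm's oscillation theorem (Teschl, 2012, Chapter 5), $y_k$ has $k-1$ zeros in $(0,1)$. Hence $\vartheta(1)=\omega_k$. Integrating the two equations gives

$$\kappa_k\int_0^1p=\omega_k+O(\varrho),\qquad\vartheta=\omega_k\gamma+O(\varrho),\qquad A=A(0)\{1+O(\varrho)\}.$$

After normalization in $L^2(p^2dt)$, $\|y_k-\phi_k\circ\gamma\|\lesssim\varrho$. For small $\varrho$, consecutive $\kappa_k$ are at least $3$ apart.

*Step 2: comparison with $Cm$.* Let $Cm\psi=\mu\psi$ with $\psi$ normalized. Put $\ell=\mu^{1/a}\le1$, $U=C/\mu$, $V=U(I+U)^{-1}$ and $e=m-1$. Then

$$Q=(I+U)^{-1}(I-Um)=I-V(1+m)\qquad\text{satisfies}\qquad Q\psi=0 .$$

On reflected extensions, $V$ is convolution with $\ell^{-1}G_0(\cdot/\ell)$, where $G_0$ has Fourier transform $(1+|\xi|^a)^{-1}$. This transform has two square-integrable derivatives, so $\int(1+|t|)|G_0(t)|\,dt<\infty$. Extending $e$ evenly about $0$ and $1$ and using Young's inequality, we obtain

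$$\|[Q,e^l]\|\lesssim\ell\,\mathrm{Lip}(e^l)\le\ell\,l\varrho^l,\qquad l\ge1 .$$

For $u>0$ and complex $|w|\le1/2$, the function

$$\Psi(u,w)=\frac{1+u}{1+u^\theta}\cdot\frac{1-\{u(1+w)\}^\theta}{1-u(1+w)}$$

is analytic in $w$ and uniformly bounded. Thus $\Psi(u,w)=\sum_l\Psi_l(u)w^l$ with $\|\Psi_l\|_\infty\lesssim2^l$. Comparing coefficients, with functions of $U$ kept to the left of powers of $e$, gives

$$(I+U^\theta)^{-1}(I-U^\theta p^2)=\sum_{l\ge0}\Psi_l(U)\,Q\,e^l .$$

Since $Qe^l\psi=[Q,e^l]\psi$, this operator maps $\psi$ to a vector of norm $O(\ell\varrho)$. Furthermore,

$$I+U^\theta p^2=(I+U^\theta)\{I+(I+U^\theta)^{-1}U^\theta(p^2-1)\},$$

and the factor in braces is $I+O(\varrho)$. Therefore

$$\|(I+U^\theta p^2)^{-1}(I-U^\theta p^2)\psi\|\lesssim\ell\varrho .$$

The operator on the left multiplies $y_k$ by $(\ell^2\kappa_k^2-1)/(\ell^2\kappa_k^2+1)$. This number has modulus at least $\frac\ell3\min(1,|\kappa_k-\ell^{-1}|)$. Writing $\psi=\sum_kx_ky_k$, we obtain

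$$\sum_kx_k^2\min(1,|\kappa_k-\ell^{-1}|)^2\lesssim\varrho^2 .$$

By the spacing of the $\kappa_k$, there is a unique index $k'$ with $|\kappa_{k'}-\mu^{-1/a}|\lesssim\varrho$. For this index, $\|\psi-y_{k'}\|\lesssim\varrho$.

*Step 3: the labels agree.* Apply Steps 1 and 2 to $1+\tau(m-1)$ for $0\le\tau\le1$, with $\mu$ the $k$th eigenvalue. All eigenvalues are continuous in $\tau$, so $k'$ is locally constant. It equals $k$ at $\tau=0$, and hence also at $\tau=1$. ∎

### S.2 Proofs of corollaries

**Proof of Corollary 1.** At this bandwidth, $\rho\asymp h^4j^6\asymp j^{(8a+6)/5}n^{-4/5}$. Since $\beta<1/(2a+2)<1/4$, $r$ decays polynomially and $nh^2\gtrsim n^{1/5}$. Thus (G.1) holds. With $u=j^{2a+4}/n$,

$$r\asymp\rho(1+u^{1/5}),\qquad j^2\rho^2\asymp\rho u^{4/5},\qquad j\rho\asymp(j^{8a+11}/n^4)^{1/5}.$$

The three statements follow from Theorem 1. ∎

**Proof of Corollary 2.** By Theorem 2 we may replace $\hat\phi_j$ by the non-random function $\phi_j\circ\gamma$. With the eigenvalue statement, this proves (c). The functions $(\gamma'-1)/\rho$ have bounded Lipschitz constants and converge uniformly to $(\Lambda-\bar\Lambda)/a$.

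We claim that $\Lambda$ is strictly increasing. For $b>1$, the series $\sum_k(2k-1)^{-b}\cos\{(2k-1)\pi t\}$ is a positive multiple of

$$\int_0^\infty u^{b-1}\,\mathrm{Re}\frac1{\sinh(u-i\pi t)}\,du=\int_0^\infty u^{b-1}\frac{\sinh u\,\cos\pi t}{\cosh^2u-\cos^2\pi t}\,du ,$$

which is strictly decreasing in $t\in(0,1)$. Since $\phi_k^2=1-\cos\{(2k-1)\pi t\}$, the claim follows from (3) with $b=a$ and $b=2a$.

Now

$$\langle\phi_j\circ\gamma,\phi_k\rangle=\int_0^1\cos\{\omega_j\gamma(t)-\omega_kt\}\,dt-\int_0^1\cos\{\omega_j\gamma(t)+\omega_kt\}\,dt .$$

In (a) and (b) we have $j\to\infty$. Integration by parts shows that the second integral is $O(1/j)$, uniformly in $k$. In (a), $\omega_j\{\gamma(t)-t\}\to\pi\tau\Theta(t)/a$ uniformly, which gives both limits. The limiting overlap is below one because $\Theta$ is continuous and not constant.

For (b), take any sequence $k=k_n$. The phase of the first integral has derivative

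$$\omega_j\rho\{(\gamma'-1)/\rho+u_n\},\qquad u_n=(\omega_j-\omega_k)/(\omega_j\rho).$$

Pass to a subsequence on which $u_n$ converges in $[-\infty,\infty]$. Since $\Lambda$ is strictly increasing, the term in braces is eventually bounded away from zero outside an arbitrarily short interval. Integration by parts bounds the integral over the complement by $O\{1/(j\rho)\}$. The first integral therefore tends to zero, which proves (b). ∎
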